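# Optimal Rates for Regression Coefficients in Binary Response Models with Parametric Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds optimal rates of convergence in a binary response model with a parametric scale function and an unknown error distribution that has median zero and Hölder smoothness $p>1$. The model has an intercept, and the regressor density is bounded, and bounded away from zero on a cube. Under exponential heteroskedasticity with coefficients in a box centered at zero, the slopes can be estimated at rate $n^{-1/2}$ at every fixed parameter value, yet their minimax rate is $n^{-(4p+1)/(8p+4)}$. This is the geometric mean of $n^{-1/2}$ and the bound $n^{-p/(2p+1)}$ of Horowitz (1993) and Khan (2011). For every analytic family of scale functions that is indexed by a compact box and omits the normalized regressor, the minimax rate is a weighted geometric mean of these two rates. The weight is set by the order of contact between the family and the affine functions, and every rational weight occurs. For $p\ge2$ we also show that Khan's bound persists in the probit model when the scale depends on one unknown linear index.

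JEL Classification: C13, C14, C25

Key Words: binary response, heteroskedasticity, minimax rates, order of contact, rank estimation.

## 1 Model and Optimal Rates

Khan (2011) gives $n^{-p/(2p+1)}$ as a bound on the rate for the coefficients of a heteroskedastic probit model whose choice probability has smoothness $p$. Horowitz (1992, 1993) had found this to be the optimal rate under a conditional median restriction, and Chen and Gao (2026) recover it from a theory of submanifold integrals. So a parametric error distribution does not relax the bound when the scale is unrestricted. Related zero-information results are in Chamberlain (1986), Chen and Khan (2003), and Chen, Khan and Tang (2016). At the other extreme, index restrictions allow root-$n$ estimation of the slopes (Klein and Spady 1993, Sherman 1993; see also Liu et al. 2026).

Here we reverse Khan's question and make the scale parametric, leaving the error distribution unknown. To our knowledge the optimal rate for this model has not been determined, even for the exponential scale of Harvey (1976). In that case it turns out to lie strictly between the two known rates.

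We first fix notation. The regressors are $x=(w,v)\in\mathcal W\times\mathbb R$, where $\mathcal W=[-1,1]^{k-1}$ and $k\ge2$. Let $\mathcal X=[-1,1]^k$. The coefficient on $v$ is normalized to one. The remaining coefficients are $\beta=(a,\theta)$, and $\lambda_\beta(w)=a+\theta'w$. The Hölder norm of order $p$ is $\|\cdot\|_{\Lambda^p}$, and

$$h=n^{-1/(2p+1)},\qquad r_n=h^p=(nh)^{-1/2}=n^{-p/(2p+1)}.$$

The model consists of the distributions that satisfy four conditions.

**PS1** The observations are i.i.d. with $y_i=I[v_i+\lambda_{\beta_0}(w_i)-s(x_i,\gamma_0)\epsilon_i\ge0]$, and $\epsilon_i$ is independent of $x_i$.

**PS2** The parameter $\vartheta_0=(\beta_0,\gamma_0)$ lies in $\Theta=B\times\Gamma$, where $B=\{\|\beta\|_1\le1/2\}$ and $\Gamma$ is a compact box. The known function $s$ is positive, and is real analytic on a neighborhood of $\mathcal X\times\Gamma$.

**PS3** The distribution function $F$ of $\epsilon_i$ satisfies $F(0)=1/2$, $\|F\|_{\Lambda^p}\le L$ with $p>1$, and $F'\ge1/L$ on $[-1,1]$.

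**PS4** The density $f$ of $x_i$ is at most $L$ everywhere and at least $1/L$ on $\mathcal X$.

We take $L>2^k$ large enough that the standard normal distribution function $\Phi$ satisfies the inequalities in PS3 strictly. The density $f$ need not be smooth, and $\gamma_0$ need not be identified. When $0<F<1$, the equivalence of Khan (2013) makes this a heteroskedastic probit model, with a constant among the regressors.

The rates depend on the scale along the decision boundary,

$$\bar s_\vartheta(w)=s\big((w,-\lambda_\beta(w)),\gamma\big).$$

Let $\Pi$ be the orthogonal projection onto affine functions in $L^2(\mathcal W)$, with the uniform probability measure. Define the *tilt*, the *nonlinearity*, and a local rate by

$$T(\vartheta)=\|\nabla\Pi\bar s_\vartheta\|,\qquad N(\vartheta)=\|\bar s_\vartheta-\Pi\bar s_\vartheta\|_2,\qquad \tau_n(\vartheta)=\frac1{\sqrt{n\,(h+N(\vartheta)^2)}}.$$

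All $O_p$ and $o_p$ statements are uniform over the model, including those whose bound depends on $\vartheta_0$.

**Theorem 1.1** *Assume PS1–PS4.*

*(i) There is an estimator such that*

$$|\hat a-a_0|=O_p\big(\tau_n(\vartheta_0)\big),\qquad \|\hat\theta-\theta_0\|=O_p\big(n^{-1/2}+T(\vartheta_0)\tau_n(\vartheta_0)\big).$$

*(ii) There are $c>0$ and $n_0$ for which the following holds when $n\ge n_0$. Let $P_0$ be any distribution in the model with $F=\Phi$, $\|\beta_0\|_1\le1/4$, and $s(\cdot,\gamma_0)$ free of $v$. Then the model contains a distribution $P_1$ with the same $f$ and $\gamma_0$ such that $\mathrm{TV}(P_0^n,P_1^n)\le1/2$ and*

$$|a_1-a_0|\ge c\,\tau_n(\vartheta_0),\qquad \|\theta_1-\theta_0\|\ge c\big(n^{-1/2}+T(\vartheta_0)\tau_n(\vartheta_0)\big).$$

The formula has a geometric reading. Near the boundary, the choice probability equals $F(\tau)$ on the surface

$$v=-\lambda_{\beta_0}(w)+\tau\bar s_{\vartheta_0}(w)+O(\tau^2).$$

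These surfaces can be estimated at rate $n^{-1/2}$, but one must still decide which of them is the boundary. The boundary has choice probability $1/2$, which gives information of order $nh$ about $\tau$. It is also flat, which gives information of order $nN^2$. An error $\tau$ in this decision moves the slopes by $T\tau$.

Define the *order of contact* of the family by

$$\nu=\inf\{\mu\ge1:\ T^\mu\le CN\text{ on }\Theta\text{ for some finite }C\},\qquad\inf\emptyset=\infty.$$

We call $\delta_n$ the *optimal rate* for $\theta_0$ if two things hold. Some estimator has error $O_p(\delta_n)$. And, for some $c>0$ and all large $n$, every estimator has error at least $c\delta_n$ with probability at least $1/4$ under some distribution in the model.

**Theorem 1.2** *Assume PS1–PS4. Then $\nu$ is rational or infinite, and $\|\hat\theta-\theta_0\|=O_p(n^{-\rho})$, where*

$$\rho=\frac1\nu\cdot\frac12+\Big(1-\frac1\nu\Big)\frac p{2p+1}.$$

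*This is the optimal rate if $s$ is free of $v$. More generally, it is optimal if $\Gamma$ contains a box, possibly of lower dimension, on which $s$ is free of $v$ and the order of contact is still $\nu$. In particular, the following rates are optimal.*

| Scale function | $\nu$ | Optimal rate for $\theta_0$ |
|---|---|---|
| $\exp(\gamma'x)$ | $2$ | $n^{-(4p+1)/(8p+4)}$ |
| exponential of a polynomial in $x$ of degree at most $m$, $m\ge1$ | $m+1$ | $n^{-\frac12+\frac{m}{(m+1)(4p+2)}}$ |
| $1+\gamma^iw_1+\gamma^j(w_1^2-\frac13)$, integers $1\le i\le j$ | $j/i$ | $n^{-\frac12+\frac{j-i}{j(4p+2)}}$ |
| $1+\gamma'w$ | $\infty$ | $n^{-p/(2p+1)}$ |

*In the first two rows each coefficient ranges over $[-R,R]$, for any fixed $R>0$. In the third, $\gamma\in[0,1/4]$. In the fourth, $\|\gamma\|_\infty\le1/(2k)$.*

Thus a linear scale does not improve on Khan's bound at all, while an exponential scale closes exactly half of the gap in the exponent. For $p=2$ the two rates are $n^{-2/5}$ and $n^{-9/20}$.

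When $\nu$ is finite, $N=0$ implies $T=0$, so $\hat\theta$ is root-$n$ consistent at every fixed parameter value. Pointwise asymptotics therefore miss the loss. For $s=\exp(\gamma'w)$ we have $T\asymp\|\gamma\|$ and $N\asymp\|\gamma\|^2$, and the local rate for the slopes is

$$n^{-1/2}\Big(1+\frac{\|\gamma\|}{\sqrt{h+\|\gamma\|^4}}\Big).$$

It is worst at $\|\gamma\|\asymp n^{-1/(8p+4)}$, far outside a root-$n$ neighborhood of homoskedasticity. A gap between pointwise and minimax rates is also known for finite mixtures (Heinrich and Kahn 2018).

The last result keeps normal errors and makes the scale a function of one linear index, a form of heteroskedasticity studied by Klein and Vella (2009).

**Theorem 1.3** *Let $p\ge2$ and let $f$ satisfy PS4. There are $c,C>0$ and, for all large $n$, two probit models $P_\pm$ with regressor density $f$,*

$$y=I\big[v\pm c\,r_nw_1-\sigma_n(x'\gamma_\pm)\epsilon\ge0\big],\qquad\epsilon\text{ standard normal and independent of }x,$$

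*whose choice probabilities have $\Lambda^p$ norm at most $C$ and which satisfy $\mathrm{TV}(P_+^n,P_-^n)\le1/2$. The positive univariate function $\sigma_n$ is the same in both models.*

So Khan's bound for the slopes does not require a scale that is nonparametric in $k$ variables. An unknown index direction is enough.

Several ingredients of the proofs are borrowed. Perturbing $F$ near its median follows Horowitz (1993). The estimator uses the rank criterion of Han (1987). The root-$n$ theory for that criterion in Sherman (1993) assumes a nonsingular Hessian, which fails here at homoskedasticity. We replace that assumption with an inequality for analytic families, of the kind studied by Roytwarf and Yomdin (1997).

Our estimator uses $p$ and a grid search, and we make no claim about adaptation or computation. For $v$-dependent families that fail the condition in Theorem 1.2, we prove attainability of $n^{-\rho}$ but not optimality.

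## A Appendix

Constants $c,C>0$ depend only on $k,p,L,s,\Gamma$ and may change between occurrences. We use two results from real analytic geometry.

**Curve selection** (Łojasiewicz 1965). If a point lies in the closure of a semianalytic set, there is a real analytic arc that passes through the point at time $0$ and lies in the set at all small positive times.

**Rational growth** (van den Dries 1986). Suppose the graph of a function $\omega(\eta)$ is defined by finitely many equations, inequalities and quantifiers from functions analytic on neighborhoods of compact polytopes. Then, as $\eta\downarrow0$, either $\omega$ is eventually zero, or $\omega(\eta)\sim b\eta^\alpha$ with $b\ne0$ and $\alpha$ rational.

### A.1 Proof of Theorem 1.1(i)

**Lemma A.1** *Let $E'\subset E$ be compact boxes with nonempty interior, let $\Xi$ be a compact polytope, and let $D$ be analytic on a neighborhood of $E\times\Xi$. For every $j$ there is a finite $C_j$ such that*

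$$\|D(\cdot,\xi)\|_{C^j(E)}\le C_j\|D(\cdot,\xi)\|_{L^2(E')}\qquad\text{for all }\xi\in\Xi.$$

*Proof.* By Sobolev embedding we may replace the left side by an $L^2$ Sobolev norm of high order. Let $A(\xi)$ and $A'(\xi)$ be the squares of the left and right norms. Both are analytic near $\Xi$.

If the claim fails, the semianalytic set

$$\{(\xi,\eta):\ \xi\in\Xi,\ \eta>0,\ A'(\xi)<\eta A(\xi)\}$$

has a point $(\xi_0,0)$ in its closure. Curve selection gives an analytic arc $\xi(e)$ along which $A>0$ and $A'/A\to0$ as $e\downarrow0$.

Since $A>0$, there are an integer $l\ge0$ and an analytic $D_l\not\equiv0$ with $D(x,\xi(e))=e^l(D_l(x)+O(e))$. The remainder is $O(e)$ in $C^{j'}(E)$ for every $j'$. By analyticity, $D_l$ does not vanish identically on $E'$. Hence $A'/A$ has a positive limit, a contradiction. ∎

Splitting the sample affects only constants, so suppose we have three independent samples of size $n$. Write $\pi(x)=P(y=1\mid x)$ and $e_i=y_i-\pi(x_i)$.

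**Step 1: local coordinates.** For $\beta^*\in B$, use the coordinates $(w,z)$ with $z=v+\lambda_{\beta^*}(w)$. This change has unit Jacobian, and $\{|z|\le1/2\}\subset\mathcal X$. Put

$$u_\vartheta(w,z)=\frac{z+\lambda_\beta(w)-\lambda_{\beta^*}(w)}{s(x,\gamma)}.$$

Choose constants $1/2>\delta_0>\delta_1>\delta_2>\delta_3>0$, each sufficiently small relative to the one before and none depending on $\beta^*$. Define

$$\Theta^*=\{\vartheta\in\Theta:\|\beta-\beta^*\|_1\le\delta_3\},\qquad\mathcal S=\mathcal W\times[-\delta_1,\delta_1],\qquad J=[-\delta_2,\delta_2].$$

For $\vartheta\in\Theta^*$ and $|z|\le\delta_0$ we have $c\le\partial_zu_\vartheta\le C$, $|u_\vartheta|\le1$, and $|u_\vartheta(w,0)|\le C\delta_3$. So for $|z|,|t|\le\delta_1$, the equations

$$u_\vartheta(0,U)=u_\vartheta(w,z),\qquad u_\vartheta(w,V)=u_\vartheta(0,t)$$

have unique solutions $U=U_\vartheta(w,z)$ and $V=V_\vartheta(w,t)$ in $(-\delta_0,\delta_0)$. The function $U_\vartheta$ labels each level surface by its height at $w=0$, and $V_\vartheta(\cdot,t)$ is the surface with label $t$.

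By the implicit function theorem, $U$ and $V$ are analytic in all arguments, including $\vartheta$. Their derivatives in $z$ and $t$, respectively, lie in $[c,C]$. Also $|U_\vartheta|\le C(|z|+\delta_3)$ and $|V_\vartheta|\le C(|t|+\delta_3)$. The choice of constants therefore gives the following.

- For $t\in J$, the point $(w,V_\vartheta(w,t))$ lies in $\mathcal S$, and $U_\vartheta$ equals $t$ there.
- For $|z|\le\delta_3$, we have $U_\vartheta(w,z)\in J/2$.
- On the event $x\in\mathcal S$, the pair $(w,U_\vartheta(x))$ has a bounded density, which is bounded below on $\mathcal W\times J$.

On the first sample, maximize Manski's (1985) score $n^{-1}\sum_i(2y_i-1)I[v_i+\lambda_\beta(w_i)\ge0]$ over $B$. On $\mathcal X$ we have $|2\pi(x)-1|\ge c|v+\lambda_{\beta_0}(w)|$. The population score at $\beta$ thus falls short of its maximum by at least $c\|\beta-\beta_0\|^2$. Half-spaces form a VC class, so the maximizer is uniformly consistent.

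Let $\beta^*$ be the point nearest to the maximizer in a fixed finite $\delta_3/2$-net of $(B,\|\cdot\|_1)$. Then $\vartheta_0\in\Theta^*$ with probability tending to one, and we condition on such a $\beta^*$. Since the net is finite, Lemma A.1 gives constants that do not depend on $\beta^*$.

Write $u_0,U_0,V_0$ for the functions at $\vartheta_0$. On $\mathcal S$ we have $\pi=G(U_0)$, where $G(t)=F(u_0(0,t))$. On $[-\delta_0,\delta_0]$,

$$c\le G'\le C,\qquad\|G\|_{\Lambda^p}\le C,\qquad G(t_0)=\tfrac12\ \text{ at }\ t_0=a^*-a_0\in J/2.\tag{A.1}$$

**Step 2: the cost of a wrong ordering.** Let $d(\vartheta,\vartheta')=\sup_{\mathcal S}|U_\vartheta-U_{\vartheta'}|$ and $d_\vartheta=d(\vartheta,\vartheta_0)$. Define

$$g_\vartheta(x,x')=|\pi(x)-\pi(x')|\;I[x,x'\in\mathcal S\text{ are ordered oppositely by }U_\vartheta\text{ and }U_0].$$

We claim that, for $\vartheta\in\Theta^*$,

$$0\le g_\vartheta\le Cd_\vartheta,\qquad E\,g_\vartheta(x_1,x_2)\ge c\,d_\vartheta^2.\tag{A.2}$$

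Opposite ordering forces $|U_0(x)-U_0(x')|\le2d_\vartheta$, which proves the first bound.

For the second, put $D(w,t)=U_\vartheta(w,V_0(w,t))$ and $\Delta(w,w',t)=D(w,t)-D(w',t)$. Because $D(0,t)=t$, the number $\Delta(w,0,t)$ is the value of $U_\vartheta-U_0$ at $(w,V_0(w,t))$. Two applications of Lemma A.1, with parameter $(\vartheta,\vartheta_0)\in\Theta^*\times\Theta^*$, give

$$d_\vartheta\le C\sup_{|z|\le\delta_3}|U_\vartheta-U_0|\le C\sup_{\mathcal W^2\times J/2}|\Delta|\le C\|\Delta\|_{L^2(\mathcal W^2\times J/2)}.$$

Suppose $t\in J/2$, $\Delta(w,w',t)>0$, and $t<t'<t+c_1\Delta(w,w',t)$. For a small constant $c_1$ we then have $t'\in J$ and $D(w',t')<D(w,t)$. The points $(w,V_0(w,t))$ and $(w',V_0(w',t'))$ are thus ordered oppositely, and their choice probabilities differ by at least $c(t'-t)$.

Integrating over $t'$ and then over $(w,w',t)$ gives $Eg_\vartheta\ge c\int\Delta_+^2$. By antisymmetry in $(w,w')$, the last integral is half of $\int\Delta^2$. This proves (A.2).

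**Step 3: estimating the level surfaces.** Let $\Theta_n\subset\Theta^*$ be a $1/n$-net with at most $n^C$ points. On the second sample, let $\hat\vartheta$ maximize over $\Theta_n$

$$Q(\vartheta)=\frac1{n(n-1)}\sum_{i\ne j}(y_i-y_j)\,I[x_i,x_j\in\mathcal S,\ U_\vartheta(x_i)>U_\vartheta(x_j)].$$

Almost surely there are no ties for any $\vartheta\in\Theta_n\cup\{\vartheta_0\}$. Then $Q(\vartheta)-Q(\vartheta_0)=Z(\vartheta)-A(\vartheta)$, where

$$A(\vartheta)=\frac1{n(n-1)}\sum_{i\ne j}g_\vartheta(x_i,x_j),\qquad Z(\vartheta)=\frac1n\sum_ie_i\{R_i(\vartheta)-R_i(\vartheta_0)\},$$

$$R_i(\vartheta)=\frac1{n-1}\sum_{j\ne i}\operatorname{sgn}\{U_\vartheta(x_i)-U_\vartheta(x_j)\}\,I[x_i,x_j\in\mathcal S].$$

With probability tending to one, the regressors satisfy the following for all $\vartheta,\vartheta'\in\Theta_n\cup\{\vartheta_0\}$:

$$A(\vartheta)\ge c\,d_\vartheta^2\quad\text{whenever }d_\vartheta\ge n^{-1/2},\tag{A.3}$$

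$$\varrho(\vartheta,\vartheta'):=\max_i|R_i(\vartheta)-R_i(\vartheta')|\le C\Big(d(\vartheta,\vartheta')+\frac{\log n}n\Big).\tag{A.4}$$

For (A.3), a U-statistic of order two obeys the Chernoff bounds for an average of $\lfloor n/2\rfloor$ independent copies of its kernel (Hoeffding 1963, Section 5). By (A.2), $A(\vartheta)$ therefore falls below half its mean with probability at most $\exp(-cnd_\vartheta)\le\exp(-c\sqrt n)$.

For (A.4), condition on $x_i$. The number of $j$ whose signs differ under $\vartheta$ and $\vartheta'$ is binomial, with success probability at most $Cd(\vartheta,\vartheta')$, so Bernstein's inequality applies. In both cases a union bound over polynomially many events finishes the argument.

Now condition on regressors that satisfy (A.3) and (A.4), and fix $r\ge n^{-1/2}$. The process $\sqrt nZ$ is sub-Gaussian with respect to $\varrho$. By Lemma A.1, the functions $(U_\vartheta-U_0)/r$ with $d_\vartheta\le r$ lie in a fixed ball of $C^k(\mathcal S)$. That ball has sup-norm entropy at most $C/\eta$ at radius $\eta$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

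It follows that $\{\vartheta\in\Theta_n\cup\{\vartheta_0\}:d_\vartheta\le r\}$ has $\varrho$-diameter at most $Cr$. Its $\varrho$-entropy is at most $Cr/\eta$ for $\eta\ge C\log n/n$, and at most $C\log n$ for every $\eta$. Dudley's entropy bound (ibid., Corollary 2.2.8) gives

$$E\Big[\max_{d_\vartheta\le r}|Z(\vartheta)|\ \Big|\ x_1,\dots,x_n\Big]\le\frac C{\sqrt n}\Big(r+\frac{(\log n)^{3/2}}n\Big)\le\frac{Cr}{\sqrt n}.$$

Let $\vartheta_1$ be a net point nearest to $\vartheta_0$. Then $d_{\vartheta_1}\le C/n$, so $E|Q(\vartheta_1)-Q(\vartheta_0)|\le C/n$.

Take $M\ge1$ and $r=2^lMn^{-1/2}$ with $l\ge1$. If $r/2<d_{\hat\vartheta}\le r$, then (A.3) and $Q(\hat\vartheta)\ge Q(\vartheta_1)$ imply

$$Z(\hat\vartheta)+|Q(\vartheta_1)-Q(\vartheta_0)|\ge cr^2.$$

By Markov's inequality, this occurs together with (A.3) and (A.4) with probability at most $C2^{-l}/M$. Summing over $l$ gives $d_{\hat\vartheta}=O_p(n^{-1/2})$.

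Write $\hat U=U_{\hat\vartheta}$ and $\hat V=V_{\hat\vartheta}$. Only these functions are used below, and not the coordinates of $\hat\vartheta$. Since $\partial_zU_0\ge c$,

$$\sup_{\mathcal S}|\hat U-U_0|+\sup_{\mathcal W\times J}|\hat V-V_0|=O_p(n^{-1/2}).\tag{A.5}$$

**Step 4: locating probability one half.** On the third sample, put $t_i=\hat U(x_i)$ for $x_i\in\mathcal S$. Then $|\pi(x_i)-G(t_i)|\le Cd_{\hat\vartheta}$. Divide $J$ into equal intervals $J_l$ with length of order $h$. On each, regress $y_i$ on a polynomial in $t_i$ of degree $\lfloor p\rfloor$, and call the resulting fit $\hat G$.

Let $\psi_l$ be the vector of monomials rescaled to $J_l$, set to zero outside $J_l$. Given $\hat U$, the mean of $(nh)^{-1}\sum_i\psi_l(t_i)\psi_l(t_i)'$ has eigenvalues in $[c,C]$. By Bernstein's inequality, the same holds for all the sample matrices with probability tending to one. On that event, Taylor's theorem gives

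$$\sup_{J_l}|\hat G-G|\le C\big(h^p+d_{\hat\vartheta}+\|\xi_l\|\big),\qquad\xi_l=\frac1{nh}\sum_i\psi_l(t_i)e_i.\tag{A.6}$$

Given the regressors, each coordinate of $\xi_l$ is sub-Gaussian with variance proxy $C/(nh)=Cr_n^2$.

Let $\tilde t$ minimize $|\hat G-1/2|$ over a fixed $1/n$-grid of $J$, and let $t_*$ be the grid point nearest to $t_0$. By (A.1),

$$c|\tilde t-t_0|\le|(\hat G-G)(\tilde t)|+|(\hat G-G)(t_*)|+C/n.$$

Taking the maximum over $l$ in (A.6) shows that the right side is $O_p(r_n\sqrt{\log n})$. This is $o_p(h)$ because $p>1$. Hence, with probability tending to one, $\tilde t$ lies in one of a bounded number of nonrandom intervals $J_l$ near $t_0$. Applying (A.6) to those intervals alone yields

$$|\tilde t-t_0|=O_p(r_n).\tag{A.7}$$

**Step 5: using flatness.** Let $\hat t$ minimize over $J$

$$h\,(t-\tilde t)^2+\|\hat V(\cdot,t)-\Pi\hat V(\cdot,t)\|_2^2,$$

and define $\hat\beta=(\hat a,\hat\theta)$ by $\lambda_{\hat\beta}=\lambda_{\beta^*}-\Pi\hat V(\cdot,\hat t)$.

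The surface $V_0(\cdot,t_0)=\lambda_{\beta^*}-\lambda_{\beta_0}$ is affine, and $hr_n^2=1/n$. By (A.5) and (A.7), the criterion is therefore $O_p(1/n)$ at $t_0$, and hence also at $\hat t$. In particular $|\hat t-t_0|=O_p(r_n)$, so $\hat\tau:=u_0(0,\hat t)=O_p(r_n)$.

The equation $u_0(w,V_0(w,\hat t))=\hat\tau$ and the Lipschitz continuity of $s$ give

$$V_0(\cdot,\hat t)=\lambda_{\beta^*}-\lambda_{\beta_0}+\hat\tau\bar s_{\vartheta_0}+O(\hat\tau^2).$$

Since $r_n^2=o(n^{-1/2})$, it follows from (A.5) that, uniformly in $w$,

$$\hat V(\cdot,\hat t)=\lambda_{\beta^*}-\lambda_{\beta_0}+\hat\tau\bar s_{\vartheta_0}+O_p(n^{-1/2}).\tag{A.8}$$

The second term of the criterion now gives $|\hat\tau|N(\vartheta_0)=O_p(n^{-1/2})$. Together with $h\hat\tau^2=O_p(1/n)$, this shows that $\hat\tau=O_p(\tau_n(\vartheta_0))$.

Finally, apply $\Pi$ to (A.8):

$$\lambda_{\hat\beta}-\lambda_{\beta_0}=-\hat\tau\,\Pi\bar s_{\vartheta_0}+O_p(n^{-1/2}).$$

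The slope of $\Pi\bar s_{\vartheta_0}$ has norm $T(\vartheta_0)$, its intercept is bounded, and $\tau_n\ge cn^{-1/2}$. Both claims follow. ∎

### A.2 Proof of Theorem 1.1(ii)

Suppose two distributions share a regressor density and have choice probabilities $\Phi(q_0)$ and $\Phi(q_1)$. The functions $\sqrt\Phi$ and $\sqrt{1-\Phi}$ are Lipschitz, so the Hellinger bound on total variation gives

$$\mathrm{TV}(P_0^n,P_1^n)^2\le Cn\,E\{q_1(x)-q_0(x)\}^2.\tag{A.9}$$

Write $s(w)=s(x,\gamma_0)$ and $\Pi s=b_0+b'w$. Here $\|b\|=T$, and $b_0$ is the average of $s$, so $b_0\ge c$. Let $\mathbf e=b/\|b\|$, or any unit vector if $b=0$. Fix a smooth $K$ supported in $[-1,1]$ with $K(0)=1$. For a small constant $c_0$, put $\tau=c_0\tau_n(\vartheta_0)\le c_0h^p$. Define $P_1$ by

$$\lambda_{\beta_1}=\lambda_{\beta_0}+\tau\Pi s+c_0n^{-1/2}\mathbf e'w,\qquad F_1(u)=\Phi\big(u-\tau+\tau K(u/h)\big).$$

For large $n$ we have $\beta_1\in B$, and the stated separations hold.

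The function $\tau(K(\cdot/h)-1)$ vanishes at zero and has $\Lambda^p$ norm at most $Cc_0$. For small $c_0$, it follows that $F_1$ is a distribution function with median zero and $\|F_1-\Phi\|_{\Lambda^p}\le Cc_0$. So $F_1$ satisfies PS3.

Let $u_1=(v+\lambda_{\beta_1}(w))/s(w)$. The probit indices of $P_1$ and $P_0$ differ by

$$q_1-q_0=-\tau\,\frac{s-\Pi s}{s}+\frac{c_0\,\mathbf e'w}{\sqrt n\,s}+\tau K(u_1/h).$$

The last term is supported on a set of probability at most $Ch$. Hence

$$nE(q_1-q_0)^2\le C\{n\tau^2(N^2+h)+c_0^2\}\le Cc_0^2.$$

Taking $c_0$ small and applying (A.9) completes the proof. ∎

### A.3 Proof of Theorem 1.2

We first show that, as $\eta\downarrow0$,

$$1+\sup_\Theta\frac T{N+\eta}\asymp\eta^{1/\nu-1}.\tag{A.10}$$

If $N=0<T$ at some point, then $\nu=\infty$ and (A.10) holds because $T$ is bounded.

Otherwise let $\omega(\eta)=\max\{T(\vartheta):N(\vartheta)\le\eta\}$, with value zero if the set is empty. Compactness gives $\omega(\eta)\to0$. The functions $T^2$ and $N^2$ are analytic, so rational growth applies to $\omega$. If $\omega$ is eventually zero, then $T\le CN$ and $\nu=1$. If instead $\omega(\eta)\sim b\eta^\alpha$, then $\alpha>0$ and $T\le CN^\alpha$, and no larger exponent is possible. In that case $\nu=\max(1,1/\alpha)$.

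In both cases $\nu$ is rational and $T\le CN^{1/\nu}$, which gives the upper bound in (A.10). The lower bound is trivial for $\nu=1$. For $\nu>1$ it holds because the supremum is at least $\omega(\eta)/(2\eta)$.

Setting $\eta=\sqrt h$ in (A.10) gives

$$\sup_\Theta\big(n^{-1/2}+T\tau_n\big)\asymp n^{-1/2}h^{(1/\nu-1)/2}=n^{-\rho}.$$

Theorem 1.1(i) now proves attainability.

For optimality, apply the same calculation to the subfamily that is free of $v$. There $T$ and $N$ do not depend on $\beta$, so the supremum is reached with $\beta_0=0$. Theorem 1.1(ii) supplies two distributions whose slopes are at least $cn^{-\rho}$ apart and whose samples are at total variation distance at most $1/2$. Under one of them, any estimator errs by at least half that separation with probability at least $1/4$.

It remains to compute $\nu$ in the table. In the fourth row $N=0$ and $T=\|\gamma\|$. In the third, $w_1^2-1/3$ is orthogonal to the affine functions, so $T=\gamma^i$ and $N\asymp\gamma^j$. The first row is covered by the following argument for the second, with $m=1$.

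In the second row, $\log\bar s$ is a polynomial in $w$ of degree at most $m$. Lemma A.1 gives $\|\bar s-\Pi\bar s\|_\infty\le CN$. When $N$ is below a small constant, $\Pi\bar s=b_0+b'w$ is therefore bounded above and away from zero, and

$$\|\log\bar s-\log\Pi\bar s\|_\infty\le CN.$$

If $b\ne0$, restrict to the segment $w=tb/\|b\|$, $0\le t\le1$, and take the finite difference of order $m+1$ with step $1/(m+1)$. It annihilates $\log\bar s$. By the mean value theorem, its value on $\log(b_0+Tt)$ has magnitude at least $cT^{m+1}$. Thus $T^{m+1}\le CN$. When $b=0$, or $N$ is not small, this inequality is trivial.

Conversely, let $\log s$ be the Taylor polynomial of degree $m$ of $\log(1+\eta w_1)$. For small $\eta>0$ this member belongs to the family and is free of $v$. It satisfies $s=1+\eta w_1+O(\eta^{m+1})$, so $T\asymp\eta$ and $N\le C\eta^{m+1}$. The family and its $v$-free subfamily therefore both have order $m+1$. ∎

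### A.4 Proof of Theorem 1.3

For a small constant $c_0$ put $\kappa=c_0h^{p-1}$, so that $\kappa h=c_0r_n$. Take

$$\sigma_n(t)=(1+t^2/h^2)^{\kappa/2},\qquad x'\gamma_\pm=v\pm hw_1.$$

With $\zeta=v/h$ and $\ell(t)=\frac12\log(1+t^2)$, the probit indices are

$$q_\pm=h(\zeta\pm\kappa w_1)\exp\{-\kappa\ell(\zeta\pm w_1)\}.$$

*Smoothness.* For $j\ge1$ we have $|\ell^{(j)}(t)|\le C_j(1+|t|)^{-j}$. The partial derivatives in $x$ of order $j$ of the exponential factor are therefore at most $C_j\kappa(h+|v|)^{-j}$ in magnitude. The linear factor is at most $h+|v|$ in magnitude.

It follows that the first derivatives of $q_\pm$ are bounded, and those of order $j\ge2$ are at most $C_j\kappa h^{1-j}\le C_jh^{p-j}$. For $j=\lfloor p\rfloor\ge2$, the increment of a derivative of order $j$ between $x$ and $x'$ is then at most

$$C\min\big(h^{p-j},\,h^{p-j-1}\|x-x'\|\big)\le C\|x-x'\|^{p-j}.$$

Hence $\|\Phi(q_\pm)\|_{\Lambda^p}\le C$.

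*Distance.* Write $\ell(\zeta\pm w_1)=\bar\ell\pm D$, where $\bar\ell\ge0$. Then

$$q_+-q_-=2he^{-\kappa\bar\ell}\{\kappa w_1\cosh(\kappa D)-\zeta\sinh(\kappa D)\}.$$

By the mean value theorem, $D=w_1t/(1+t^2)$ for some $t$ with $|t-\zeta|\le1$. So $|D|$ and $|w_1-\zeta D|$ are both at most $C/(1+|\zeta|)$.

The term in braces equals $\kappa(w_1-\zeta D)+O(\kappa^3D^2+\kappa^3|\zeta||D|^3)$. Therefore

$$|q_+-q_-|\le\frac{Cc_0r_n}{1+|v|/h}.$$

Since $f$ is bounded, $nE(q_+-q_-)^2\le Cc_0^2\,nr_n^2h=Cc_0^2$. For small $c_0$, inequality (A.9) gives the result. ∎
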